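\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}
\title{\bf Gaussian matrices are not order-optimal for the robust width property when image gradients are very sparse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
$\mathbf{Abstract}$: We ask whether other matrices can achieve the robust width property with fewer rows than the Gaussian matrices analysed by Zhou and Yu (2017). Consider the total variation norm on square images with $N$ pixels, where $N$ is a large power of four, and a sparsity level $65\le s\le\exp\sqrt{\log N}$. We construct matrices with $O\big(s(\log N)^{4/3}(\log\log N)^{3/2}\log(s\log N)\big)$ rows that have the property for every $\ell_p$ loss, at the cost of a factor $O(\sqrt{\log(s\log N)})$ in the noise term. Gaussian matrices need order $s(\log N)^{3/2}$ rows, even without noise. Hence they are not order-optimal when $\log s\le(\log N)^{\delta}$ for a fixed $\delta<1/6$.\\
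$\mathbf{Keywords}$: Compressive sensing; Robust width property; Total variation; Gaussian width.

\section{Introduction}
Compressive sensing (CS) reconstructs a structured signal $x^{\natural}\in\mathbb{R}^N$ from $m\ll N$ measurements $y=\Phi x^{\natural}+e$. When the structure is promoted by a norm $\nm{\cdot}_{\sharp}$ and the noise obeys $\nm{e}_{\ell_p}\le\varepsilon$, one solves
\begin{align}
\min_x\ \nm{x}_{\sharp}\quad\text{subject to}\quad\nm{\Phi x-y}_{\ell_p}\le\varepsilon.\label{min}
\end{align}
Cahill and Mixon \cite{cm} for $p=2$, and Zhou and Yu \cite{zy} for all $p\ge1$, proved that uniform stable and robust recovery by (\ref{min}) is equivalent, up to constants, to the robust width property (RWP) of $\Phi$. Their framework of CS spaces includes sparse vectors, low-rank matrices and signals with sparse gradients.

Write $B_{\sharp}$ for the unit ball of $\nm{\cdot}_{\sharp}$, and $w(T)=E\sup_{x\in T}\langle g,x\rangle$ for the Gaussian width of a set $T$, where $g$ is a standard Gaussian vector. Theorem 4 of \cite{zy} gives the RWP with width parameter $\rho$ for a standard Gaussian matrix as soon as
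\begin{align}
m\ge c_0\,w(T)^2,\qquad T=\rho^{-1}B_{\sharp}\cap\mathbb{S}^{N-1}.\label{gauss}
\end{align}
It is stated for the $\ell_1$ norm, but its proof applies to any norm. For sparse vectors, no matrix improves the order in (\ref{gauss}), by the theorem of Garnaev and Gluskin \cite{gg}. Gaussian measurements can be far from optimal for ellipsoids \cite{hknpu}, where it is best to measure the longest axes directly. We show that they also fail to be optimal for gradient sparsity of images.

For images with $N$ pixels, Needell and Ward \cite{nw} proved stable recovery by total variation minimization from $O(s\log(N/s))$ measurements, with an extra factor $\log(N/s)$ in the error. Absorbing this factor into $s$ costs $O(s\log^3N)$ measurements. Cai and Xu \cite{cx} obtained comparable bounds for Gaussian matrices. The exact Gaussian order can be read off from the estimate behind the grid matching theorem of Leighton and Shor \cite{ls}, in the form given by Ding and Wirth \cite{dw}. It is $s(\log N)^{3/2}$ in our range of $s$, and we include the short deduction of the lower bound.

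Our contribution is a construction that needs only
$$
O\big(s\,(\log N)^{4/3}\,(\log\log N)^{3/2}\,\log(s\log N)\big)
$$
rows, for $N$ a large power of four and $65\le s\le\exp\sqrt{\log N}$. If $\log s\le(\log N)^{\delta}$ with $\delta<1/6$, this is below the Gaussian order by a factor of at least $(\log N)^{1/6-\delta-o(1)}$. We claim no improvement over Gaussian matrices for larger $s$, and in particular none when $s$ is a fixed power of $N$.

The exponent $4/3$ has a simple heuristic explanation. If only $k$ Haar scales are kept, the width of the total variation ball drops to about $k^{3/4}+\sqrt{\log N}$, where the second term pays for the choice of a location. So $(\log N)^{2/3}$ scales cost no more than one. This suggests splitting the Haar basis into $(\log N)^{1/3}$ classes and spending $s\log N$ rows on each. The difficulty is that an image can spread its energy over all classes. We therefore measure a nested family of classes and let a stopping time select, for each image, a small part of the basis that carries half of its energy.

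Several ingredients come from earlier work. Hashing coordinates into buckets at many resolutions is familiar from sketching \cite{gstv}, and the stopping time is that of Calder\'on and Zygmund. Estimating a Gaussian field over a region through successive polygonal approximations follows \cite{ls}. We also use a discrete version of the curve surgery of Hernandez and Spector \cite{hs}, and an elementary form of the flatness inequality of Jones \cite{j}.

Section 2 recalls the RWP and states the main theorem. Section 3 gives a sufficient condition for the RWP that replaces (\ref{gauss}), and Section 4 verifies it for total variation. Section 5 proves the main theorem and derives the recovery results. Section 6 concludes. Throughout, $C$ and $c$ are positive absolute constants whose values may change from line to line.

\section{Robust width property for gradient sparsity}
We use the RWP in the following form.

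\begin{definition}(Definition 1 in \cite{zy})
Let $1\le p\le\infty$. A matrix $\Phi\in\mathbb{R}^{m\times N}$ has the $(p,\rho,\alpha)$-RWP over $B_{\sharp}$ if $\nm{\Phi x}_{\ell_p}<\alpha\nm{x}_2$ implies $\nm{x}_2\le\rho\nm{x}_{\sharp}$.
\end{definition}

By homogeneity, it suffices that $\nm{\Phi x}_{\ell_p}\ge\alpha$ for all $x\in\rho^{-1}B_{\sharp}\cap\mathbb{S}^{N-1}$.

Let $n=2^J$ and $N=n^2$. We identify an image $x\in\mathbb{R}^{n\times n}$ with the function on the plane that is constant on each unit pixel of $[0,n)^2$ and zero outside. Then $\nm{x}_2$ is also its $L_2$ norm. The gradient $\nabla x$ lists the differences between horizontally or vertically adjacent pixels, including those across the boundary of the image, and
$$
\nm{x}_{\TV}=\nm{\nabla x}_{\ell_1}.
$$
This is a norm, with unit ball $B_{\TV}$. It satisfies $\nm{x}_{\TV}\le4\nm{x}_{\ell_1}$, and $\nm{\nabla x}_{\ell_2}\le\sqrt8\,\nm{x}_2$. A random row $X$ is called isotropic if $E\langle X,x\rangle^2=\nm{x}_2^2$ for all $x$. This is the normalization of a standard Gaussian row.

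\begin{theorem}\label{main}
There are absolute constants $C,c,N_0$ with the following property. Let $N=4^J\ge N_0$, and let $s$ be an integer with $65\le s\le\exp\sqrt{\log N}$.\\
(a) If
\begin{align}
m\ge C\,s\,(\log N)^{4/3}(\log\log N)^{3/2}\log(s\log N),\label{rows}
\end{align}
then there is a random $m\times N$ matrix with isotropic rows which, with probability at least $1-2/N$, has the $(p,\rho,\alpha)$-RWP over $B_{\TV}$ for all $1\le p\le\infty$, where
$$
\rho=\frac1{\sqrt s},\qquad\alpha=\frac{c\,m^{1/p}}{\sqrt{\log(s\log N)}}.
$$
(b) If $m\le c\,s(\log N)^{3/2}$, then with probability at least $1-2/N$ the kernel of a standard Gaussian $m\times N$ matrix contains an image $x$ with $\nm{x}_2>\nm{x}_{\TV}/\sqrt s$. In that event the matrix fails the $(p,1/\sqrt s,\alpha)$-RWP for every $p$ and every $\alpha>0$.
\end{theorem}

\noindent
{\bf Remark 1} The rows in (a) are not independent. Part (a) is the new result. Part (b) follows quickly from \cite{dw} and Gordon's inequality, and is needed to turn (a) into a separation.

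\section{Small labelled widths imply RWP}
This section applies to any norm whose unit ball is compressible in some orthonormal basis.

\begin{definition}
Let $R$ be a power of two. A labelling of an orthonormal basis of $\mathbb{R}^N$ assigns to each basis vector a label in $\{1,\dots,R\}$. For a set $U$ of labels, $P_U$ is the orthogonal projection onto the span of the vectors with label in $U$. For $0<\theta\le1$, the labelled width of a set $T$ is
$$
w_{\theta}(T)=\max_{|U|\le\theta R}w(P_UT).
$$
\end{definition}

Apart from a logarithm and additive terms, the next theorem replaces $w(T)^2$ in (\ref{gauss}) by $w_{\theta}(T)^2/\theta$.

\begin{theorem}\label{hash}
Let $\kappa\ge1$. Suppose that, in a given orthonormal basis, the $k$-th largest coefficient in modulus of every $x$ is at most $\kappa\nm{x}_{\sharp}/k$. Let $s\ge1$ be such that $T=\sqrt s\,B_{\sharp}\cap\mathbb{S}^{N-1}$ is nonempty, and let $0<\theta\le1$ and $0<\eta<1$. Fix a labelling with $R\ge16\kappa^2s/\theta$ and put $\nu=1+\log_2R$. If
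\begin{align}
m\ge\frac{C\nu}{\theta}\Big(w_{\theta}(T)^2+R+\log\eta^{-1}\Big),\label{cond}
\end{align}
then there is a random $m\times N$ matrix with isotropic rows which, with probability at least $1-2\eta$, has the $\big(p,1/\sqrt s,m^{1/p}/(16\sqrt{\nu})\big)$-RWP over $B_{\sharp}$ for all $1\le p\le\infty$.
\end{theorem}

\noindent
{\bf Proof.} Put $t=(2R\log4+2\log\eta^{-1})^{1/2}$, and let $r$ be the least integer such that
\begin{align}
\sqrt{r\theta R}\ge8\,\big(2w_{\theta}(T)+t\big).\label{r}
\end{align}
Repeated halving of $\{1,\dots,R\}$ produces $2R-1$ dyadic blocks $D$, and each label lies in $\nu$ of them. Take independent standard Gaussian matrices $G_D$ of size $r|D|\times N$, and let $A$ be obtained by stacking the matrices
$$
(r|D|)^{-1/2}G_DP_D .
$$
It has $m_0=\nu rR$ rows, and $E\nm{Ax}_2^2=\nu\nm{x}_2^2$. For $C$ large, (\ref{cond}) gives $m\ge200m_0$. Let $G$ be a standard Gaussian $m\times m_0$ matrix independent of $A$. The matrix $\Phi=GA/\sqrt{\nu}$ then has isotropic rows.

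We first prove a deviation bound. Call a family $\mathcal D$ of disjoint dyadic blocks admissible if its union $U$ has at most $\theta R$ elements. For such a family let
$$
Y_{\mathcal D}(x)=\sum_{D\in\mathcal D}\frac{\nm{G_DP_Dx}_{\ell_1}}{\sqrt{r|D|}},\qquad
\mu_{\mathcal D}(x)=EY_{\mathcal D}(x)=\sqrt{\frac2\pi}\sum_{D\in\mathcal D}\sqrt{r|D|}\,\nm{P_Dx}_2 .
$$
Symmetrization and the contraction principle \cite{lt} give
$$
E\sup_{x\in T}\big(\mu_{\mathcal D}(x)-Y_{\mathcal D}(x)\big)\le2E\sup_{x\in T}\sum_{D\in\mathcal D}\langle g_D,P_Dx\rangle=2w(P_UT)\le2w_{\theta}(T).
$$
Here $g_D$ is $(r|D|)^{-1/2}$ times a randomly signed sum of the rows of $G_D$. These are independent standard Gaussian vectors, so $\sum_{D\in\mathcal D}P_Dg_D$ has the law of $P_Ug$. The supremum on the left is a $1$-Lipschitz function of the Gaussian entries, because $\sum_{D\in\mathcal D}\nm{P_Dx}_2^2\le1$. There are at most $4^R$ families. By Gaussian concentration and (\ref{r}), with probability at least $1-4^R\exp(-t^2/2)=1-\eta$,
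\begin{align}
Y_{\mathcal D}(x)\ge\mu_{\mathcal D}(x)-\tfrac18\sqrt{r\theta R}\quad\text{for all $x\in T$ and all admissible $\mathcal D$.}\label{dev}
\end{align}

Assume (\ref{dev}) and fix $x\in T$. Let $\mathcal D$ consist of the maximal dyadic blocks with
$$
\nm{P_Dx}_2^2>\frac{|D|}{\theta R}.
$$
They are disjoint, and summing the inequality shows that $\mathcal D$ is admissible. The full set of labels is not selected, since $\theta\le1$. Each $D\in\mathcal D$ therefore has a parent that violates the inequality, whence
\begin{align}
\nm{P_Dx}_2^2\le\frac{2|D|}{\theta R}.\label{parent}
\end{align}
A label not covered by $\mathcal D$ forms a singleton block that violates the inequality. So every coefficient of $x$ with such a label has modulus at most $(\theta R)^{-1/2}$. The squares of these coefficients sum to at most
$$
\int_0^{\infty}\min\Big\{\frac1{\theta R},\frac{\kappa^2s}{u^2}\Big\}\,du=\frac{2\kappa\sqrt s}{\sqrt{\theta R}}\le\frac12 .
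$$
Hence $\sum_{D\in\mathcal D}\nm{P_Dx}_2^2\ge1/2$, and (\ref{parent}) yields
$$
\mu_{\mathcal D}(x)\ge\sqrt{\frac{r\theta R}{\pi}}\sum_{D\in\mathcal D}\nm{P_Dx}_2^2\ge\frac14\sqrt{r\theta R}.
$$
On the other hand, two applications of the Cauchy--Schwarz inequality give
$$
Y_{\mathcal D}(x)\le\sum_{D\in\mathcal D}\nm{G_DP_Dx}_2\le\sqrt{r\theta R}\,\nm{Ax}_2 .
$$
Together with (\ref{dev}), this shows that $\nm{Ax}_2\ge1/8$ on $T$.

Finally, apply the same symmetrization and concentration argument to $G$, and note that $t^2\le m_0\le m/200$. With probability at least $1-\eta$,
$$
\min_{\nm{z}_2=1}\nm{Gz}_{\ell_1}\ge\sqrt{2/\pi}\,m-2\sqrt{mm_0}-t\sqrt m\ge m/2 .
$$
By H\"older's inequality, $\nm{\Phi x}_{\ell_p}\ge m^{1/p-1}\nm{\Phi x}_{\ell_1}\ge m^{1/p}/(16\sqrt{\nu})$ for all $x\in T$ and all $p$. \eop

\section{A labelling of the Haar basis with small width}
In this section $J$ exceeds a suitable absolute constant. Squares are axis-parallel, distances in the plane are taken in the maximum norm unless stated otherwise, and $|\cdot|$ applied to a vector is the Euclidean norm.

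For each level $1\le j\le J$ and each dyadic square of side $2^j$ in $[0,n)^2$, the Haar basis contains three functions of mean zero, supported on that square and of modulus $2^{-j}$ there. It also contains the constant image $1/n$, to which we assign level $J$. The projections $P_U$ extend to $L_2(\mathbb{R}^2)$ in the obvious way. Set
$$
h=\lceil\log_2J\rceil,\qquad\theta=hJ^{-1/3},\qquad\lambda_i=2^{(i+2)h}\quad(0\le i\le J/h).
$$
A \emph{patch of generation $i$} is a dyadic square of side $\lambda_i$ in the plane. Give all patches independent uniform labels from $\{1,\dots,R\}$. A Haar function of level $j$ inherits the label of the patch of generation $\lfloor j/h\rfloor$ that contains its square.

\begin{theorem}\label{width}
Let $J$ be sufficiently large and $\log R\le J^{2/3}$. With probability at least $1-1/N$, this labelling satisfies
$$
w_{\theta}(B_{\TV})\le Ch^{5/4}\sqrt J .
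$$
\end{theorem}

The proof needs three lemmas. The first reduces images to curves that do not linger anywhere. A \emph{regular loop} of length $\Lambda=2^K$ is a sequence $\gamma(0),\dots,\gamma(\Lambda)=\gamma(0)$ in $\{0,\dots,n\}^2$, with consecutive points equal or nearest neighbours, such that
\begin{align}
\#\{0\le t<\Lambda:\gamma(t)\in Q\}\le16\ell\quad\text{for every square $Q$ of side $\ell\ge1$.}\label{reg}
\end{align}
In particular $K\le J+4$. We extend $\gamma$ piecewise linearly to $[0,\Lambda]$. For any closed polygon $\Gamma$, let $\chi_{\Gamma}$ be its winding number function. Identities between such functions hold almost everywhere.

\begin{lemma}\label{loops}
Every image can be written as $x=\sum_{\gamma}c_{\gamma}\chi_{\gamma}$, where the $\gamma$ are regular loops and their lengths $\Lambda_{\gamma}$ satisfy $\sum_{\gamma}|c_{\gamma}|\Lambda_{\gamma}\le6\nm{x}_{\TV}$.
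\end{lemma}

\noindent
{\bf Proof.} We have $x=\int_0^{\infty}(1_{\{x>u\}}-1_{\{x<-u\}})\,du$, and the total variations of these indicators integrate to $\nm{x}_{\TV}$. The oriented boundary of a set $S$ of pixels splits into closed lattice walks of total length $\nm{1_S}_{\TV}$, whose winding numbers add up to $1_S$. So it suffices to split a closed lattice walk $\omega$ into regular loops of at most six times its length.

Choose times $a<b$, with $b-a$ minimal, such that $\nm{\omega(b)-\omega(a)}_{\ell_1}\le(b-a)/2$. Such times exist because the walk is closed. Close the piece from $a$ to $b$ by a shortest lattice path. This gives a closed walk of length at most $3(b-a)/2$. By minimality, two times in $[a,b)$ spent in a square of side $\ell\ge1$ differ by less than $4\ell$, so there are at most $5\ell$ such times. The shortest path contributes at most $3\ell$ more. Repeat some vertices once, so that the length becomes a power of two. The result is a regular loop of length at most $3(b-a)$.

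In $\omega$, replace the piece by the same shortest path, traversed from $\omega(a)$ to $\omega(b)$. This subtracts the winding number of the loop and shortens $\omega$ by at least $(b-a)/2$. Iterating proves the lemma. \eop

For a regular loop and $0\le k\le K$, let $\mathcal I_k$ be the partition of $[0,\Lambda)$ into dyadic intervals of length $2^k$. For such an interval $I$, let $\gamma_I$ be the affine map that agrees with $\gamma$ at the endpoints of $I$, and put
$$
\beta_I=\frac1{|I|}\sup_{t\in I}|\gamma(t)-\gamma_I(t)|\le1 .
$$

\begin{lemma}\label{flat}
The sum over all dyadic intervals satisfies $\sum_I\beta_I^2|I|\le C\Lambda$.
\end{lemma}

\noindent
{\bf Proof.} Let $\delta_I$ be the value of $|\gamma-\gamma_I|$ at the midpoint of $I$. The Haar coefficient of $\gamma'$ on $I$ has norm $2\delta_I/\sqrt{|I|}$. Since $|\gamma'|\le1$, Bessel's inequality gives $\sum_I\delta_I^2/|I|\le\Lambda/4$. Successive midpoint interpolation shows that
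$$
\beta_I|I|\le\sum_{l\ge0}\max\{\delta_{I'}:I'\subseteq I,\ |I'|=2^{-l}|I|\}.
$$
By the Cauchy--Schwarz inequality with weights $2^{-l/2}$,
$$
\beta_I^2|I|\le C\sum_{I'\subseteq I}\Big(\frac{|I'|}{|I|}\Big)^{1/2}\frac{\delta_{I'}^2}{|I'|}.
$$
Now sum over $I$. For fixed $I'$, the factors $(|I'|/|I|)^{1/2}$ form a geometric series. \eop

We next cut $\chi_{\gamma}$ into thin pieces. Let $[z]_k$ be the point $z$ with both coordinates rounded down to multiples of $2^{k-h}$. Let $\Gamma_k$ be the closed polygon with vertices $[\gamma(t)]_k$ for $t=0,2^k,2\cdot2^k,\dots,\Lambda$. Thus $\Gamma_0=\gamma$, and $\Gamma_K$ is a point. For $k\ge1$ and $I=[a,b)\in\mathcal I_k$, let $d_I$ be the winding number function of the closed pentagon
$$
[\gamma(a)]_{k-1},\quad[\gamma(\tfrac{a+b}2)]_{k-1},\quad[\gamma(b)]_{k-1},\quad[\gamma(b)]_k,\quad[\gamma(a)]_k ,
$$
and let $H_I$ be the convex hull of these five points. The sides joining two roundings of the same point cancel between consecutive pentagons. Therefore
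\begin{align}
\chi_{\gamma}=\sum_{k=1}^K(\chi_{\Gamma_{k-1}}-\chi_{\Gamma_k})=\sum_{k=1}^K\sum_{I\in\mathcal I_k}d_I.\label{dec}
\end{align}
The function $d_I$ is a signed sum of three indicators of triangles in $H_I$, so $|d_I|\le3$. The set $H_I$ lies within distance $2^k(\beta_I+1/J)$ of the segment from $\gamma(a)$ to $\gamma(b)$. Hence
\begin{align}
\nm{d_I}_2^2\le C4^k(\beta_I+1/J).\label{area}
\end{align}
Moreover, $H_I$ lies within distance $2\cdot2^k$ of $\gamma(t)$ for every $t\in I$. Applying (\ref{reg}) to a square enlarged five times, we obtain
\begin{align}
\#\{I\in\mathcal I_k:H_I\cap Q\ne\emptyset\}\le80\,\ell/2^k\quad\text{for every square $Q$ of side $\ell\ge2^k$.}\label{overlap}
\end{align}
In particular, no point lies in more than $80$ of the sets $H_I$ with $I\in\mathcal I_k$.

Given a set $U$ of labels, call a patch \emph{active} if its label is in $U$. For $k\ge1$, call $I\in\mathcal I_k$ \emph{active} if $H_I$ meets an active patch of some generation $i$ with $|i-\lfloor k/h\rfloor|\le1$. Let
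$$
\Lambda_U=\sum_{I\ \mathrm{active}}|I| .
$$
The trivial bound is $\Lambda_U\le K\Lambda$. The next lemma improves it for all loops and all small sets of labels at once.

\begin{lemma}\label{active}
Under the hypotheses of Theorem \ref{width}, with probability at least $1-1/N$ we have $\Lambda_U\le ChJ^{2/3}\Lambda$ for every regular loop and every $U$ with $|U|\le\theta R$.
\end{lemma}

\noindent
{\bf Proof.} Let $F_i$ be the set of integer times $t\in[0,\Lambda)$ at which $\gamma(t)$ is within distance $2\lambda_i$ of an active patch of generation $i$. If $I\in\mathcal I_k$ is active through generation $i$, then $\lambda_i\ge2^k$, so all integer times of $I$ belong to $F_i$. Each $i$ serves at most $3h$ values of $k$. Thus
\begin{align}
\Lambda_U\le3h\sum_{i\le K/h+1}|F_i|.\label{F}
\end{align}
Let $M$ be the power of two with $J^{1/3}\le M<2J^{1/3}$, and for a given $i$ put $q=\Lambda/(M\lambda_i)$. At most $4+h^{-1}\log_2(M(R+J))$ generations in (\ref{F}) have $q<R+J$. Since $|F_i|\le\Lambda$, they contribute at most $C(h+\log R)\Lambda\le CJ^{2/3}\Lambda$ to its right side.

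Now fix $K$ and $i$ with $q\ge R+J$. Define the skeleton of $\gamma$ as the closed polygon whose vertices are the points $\gamma(t)$ with $t\in M\lambda_i\mathbb Z$, rounded down to the grid $\lambda_i\mathbb Z^2$. It has $q$ sides, and consecutive vertices are within distance $(M+1)\lambda_i$. The number of possible skeletons is therefore at most
$$
(n+1)^2(2M+3)^{2q}\le\exp(Chq).
$$
At most $CMq$ patches of generation $i$ come within distance $4\lambda_i$ of a given skeleton. For a given $U$, let $X$ be the number of active ones among them. The labels are independent and $\theta M\le2h$, so
$$
E\exp X\le\exp(C\theta Mq)\le\exp(Chq).
$$
There are at most $2^R\le2^q$ sets $U$. By Markov's inequality and a union bound, with a larger constant we have $X\le Chq$ for all skeletons and all $U$, except with probability $\exp(-4q)\le\exp(-4J)$. There are at most $(J+5)^2$ pairs $(K,i)$, so the total failure probability is at most $1/N$.

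Assume that no failure occurs. Suppose $t\in F_i$ lies in a dyadic interval $I$ with $|I|=M\lambda_i$ and $\beta_I\le1/M$. Then $\gamma(t)$ is within distance $2\lambda_i$ of the skeleton. The active patch near $\gamma(t)$ is thus one of those counted by $X$. By (\ref{reg}), each of them accounts for at most $80\lambda_i$ times. All other times lie in intervals with $\beta_I>1/M$. Hence
$$
|F_i|\le\frac{Ch\Lambda}{M}+M^2\sum_{|I|=M\lambda_i}\beta_I^2|I| .
$$
There are at most $2J/h$ generations. By Lemma \ref{flat}, these bounds sum to at most $C(J/M+M^2)\Lambda\le CJ^{2/3}\Lambda$. Inserting this in (\ref{F}) completes the proof. \eop

\noindent
{\bf Proof of Theorem \ref{width}.} Fix a labelling for which the conclusion of Lemma \ref{active} holds, and fix $U$ with $|U|\le\theta R$. By Lemma \ref{loops}, it suffices to prove
\begin{align}
E\max_{\gamma}\frac{|\langle g,P_U\chi_{\gamma}\rangle|}{\Lambda_{\gamma}}\le Ch^{5/4}\sqrt J,\label{goal}
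\end{align}
where the maximum is over regular loops. For a given loop, put $q_k=\Lambda/2^k$ and let $a_k$ be the number of active intervals in $\mathcal I_k$. Let $u_k$ and $v_k$ be the sums of $d_I$ over the active and the inactive $I\in\mathcal I_k$, respectively. By (\ref{dec}), $\chi_{\gamma}=\sum_k(u_k+v_k)$.

\emph{Step 1: norms.} By (\ref{area}) and the bounded overlap of the sets $H_I$,
\begin{align}
\nm{P_Uu_k}_2^2\le C4^k\sum_{I\in\mathcal I_k\ \mathrm{active}}(\beta_I+1/J)\le C2^k\Lambda.\label{u}
\end{align}
We claim that
\begin{align}
\nm{P_Uv_k}_2^2\le C2^k\Lambda/J.\label{v}
\end{align}
By the definition of activity, $v_k$ is orthogonal to every Haar function with label in $U$ whose level satisfies $|j-k|\le h$. At the other levels we bound all Haar coefficients of $v_k$. Write $\ell=2^j$.

Suppose $j<k-h$. Then $j<J$, so the Haar functions of level $j$ have mean zero. A coefficient vanishes unless its square meets a side of one of the pentagons, and at most $C\Lambda/\ell$ squares do so. Since $|v_k|\le240$, each coefficient has modulus at most $C\ell$. The sum of squares at this level is at most $C\Lambda\ell$.

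Suppose $j>k+h$. By (\ref{overlap}), each coefficient has modulus at most $C\ell^{-1}(\ell/2^k)4^k=C2^k$. The moduli sum to at most $4\ell^{-1}\nm{v_k}_{L_1}\le C\Lambda2^k/\ell$. The sum of squares at this level is at most $C\Lambda4^k/\ell$.

Adding these two geometric series gives $C\Lambda2^{k-h}$, which proves (\ref{v}).

\emph{Step 2: counting.} Fix $K$, $k$ and an integer $1\le a\le q=2^{K-k}$. Let $\mathcal F(K,k,a)$ be the set of all sums of $d_I$ over $a$ distinct intervals of $\mathcal I_k$, as $\gamma$ ranges over the regular loops of length $2^K$. All vertices of the pentagons lie on the grid $2^{k-1-h}\mathbb Z^2$.

The intervals can be chosen in $\binom qa\le(3q/a)^a$ ways, and the first vertex of the first pentagon in at most $\exp(CJ)$ ways. If a chosen interval comes $l$ places after the previous one, the first vertex of its pentagon has at most $(ClJ)^2$ possible positions. The gaps $l$ sum to less than $q$, so their product is at most $(q/a)^a$. Given its first vertex, a pentagon can be completed in at most $(CJ)^8$ ways. Consequently
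$$
\log|\mathcal F(K,k,a)|\le C\big(J+a\log(Jq/a)\big)\le C\big(J+ah+q/J\big),
$$
where we used $a\log(q/(aJ))\le q/J$.

Let $\xi\ge0$ be the least number such that
\begin{align}
|\langle g,P_Uf\rangle|\le\xi\,\nm{P_Uf}_2\,\big(J+ah+q/J\big)^{1/2}\label{xi}
\end{align}
for all triples $(K,k,a)$ and all $f\in\mathcal F(K,k,a)$. There are at most $\exp(CJ)$ triples. The Gaussian tail bound and a union bound give $P(\xi>\tau)\le2\exp(-\tau^2/4)$ for $\tau\ge C$. Hence $E\xi\le C$.

\emph{Step 3: summation.} Apply (\ref{xi}) to $u_k$ with $a=a_k$ and to $v_k$ with $a=q_k-a_k$, omitting empty sums. By (\ref{u}) and (\ref{v}), $|\langle g,P_U(u_k+v_k)\rangle|$ is at most $C\xi$ times
$$
\sqrt{J2^k\Lambda}+\Lambda\sqrt{h/J}+\sqrt h\,\big(a_k2^k\big)^{1/2}\Big(\sum_{I\in\mathcal I_k\ \mathrm{active}}(\beta_I+1/J)|I|\Big)^{1/2}.
$$
Over $1\le k\le K\le J+4$, the first two terms sum to at most $C\Lambda\sqrt{hJ}$. Since $\sum_ka_k2^k=\Lambda_U$, the Cauchy--Schwarz inequality bounds the sum of the third terms by
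$$
\sqrt h\,\Lambda_U^{1/2}\Big(\sum_{I\ \mathrm{active}}\beta_I|I|+\Lambda_U/J\Big)^{1/2}.
$$
By Lemma \ref{flat}, $\sum_{I\ \mathrm{active}}\beta_I|I|\le C(\Lambda_U\Lambda)^{1/2}$. The term $\Lambda_U/J$ obeys the same bound, because $\Lambda_U\le K\Lambda$. By Lemma \ref{active}, the last display is therefore at most
$$
C\sqrt h\,\Lambda_U^{3/4}\Lambda^{1/4}\le Ch^{5/4}\sqrt J\,\Lambda .
$$
So $|\langle g,P_U\chi_{\gamma}\rangle|\le C\xi h^{5/4}\sqrt J\,\Lambda_{\gamma}$ for every regular loop. Taking expectations gives (\ref{goal}). \eop

\section{Recovery results and comparison with Gaussian matrices}
We need three known results. The first supplies the compressibility assumed in Theorem \ref{hash}.

\begin{lemma}(Cohen, DeVore, Petrushev and Xu \cite{cdpx}; see also Section 4 of \cite{nw})\label{haar}
There is an absolute constant $\kappa\ge1$ such that the $k$-th largest Haar coefficient in modulus of any image $x$ is at most $\kappa\nm{x}_{\TV}/k$.
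\end{lemma}

The cited result concerns the Haar functions of mean zero. The coefficient of the constant image is at most $\nm{x}_{\ell_1}/n\le\nm{x}_{\TV}$ in modulus, so including it only changes $\kappa$.

\begin{lemma}(Lower bound of Theorem 1.6 in \cite{dw})\label{animal}
Let $Q$ be a square of $(2l+1)^2$ pixels with $l\ge3$. Then
$$
E\max_{\emptyset\ne S\subseteq Q}\frac{\langle g,1_S\rangle}{\nm{1_S}_{\TV}}\ge c\,(\log l)^{3/4}.
$$
\end{lemma}

\begin{lemma}(Gordon \cite{g})\label{gordon}
If $Z$ is a nonempty compact subset of the Euclidean unit ball and $G$ is a standard Gaussian matrix with $m$ rows, then
$$
E\min_{y\in\mathbb S^{m-1}}\max_{z\in Z}\langle y,Gz\rangle\ge w(Z)-\sqrt m .
$$
\end{lemma}

\noindent
{\bf Proof of Theorem \ref{main}.} (a) Take $h$ and $\theta$ as in Section 4, and let $R$ be the least power of two with $R\ge16\kappa^2s/\theta$. Then $R\le CsJ^{1/3}$ and $\nu\le C\log(s\log N)$. For $N\ge N_0$ we also have $\theta\le1$ and $\log R\le J^{2/3}$. Theorem \ref{width} provides a labelling such that $T=\sqrt s\,B_{\TV}\cap\mathbb S^{N-1}$ satisfies
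$$
w_{\theta}(T)^2+R+\log N\le Csh^{5/2}J .
$$
The set $T$ is nonempty, since it contains the indicator of a pixel. With $\eta=1/N$, the right side of (\ref{cond}) is at most $C\nu sh^{3/2}J^{4/3}$. So (\ref{rows}) implies (\ref{cond}), and the assertion follows from Theorem \ref{hash} and Lemma \ref{haar}.

(b) Let $u$ be the indicator of a corner pixel, and let
$$
Z=\{z:\ \langle z,u\rangle=0,\ \nm{z}_2\le1,\ \nm{z}_{\TV}\le\sqrt s/2\}.
$$
For $N\ge N_0$ the image contains $s$ disjoint squares of odd side at least $\sqrt n$ that avoid this pixel. Let $S_1,\dots,S_s$ attain the maxima of Lemma \ref{animal} in these squares. By the isoperimetric inequality $|S|\le\nm{1_S}_{\TV}^2$, the image
$$
\frac1{2\sqrt s}\sum_{i=1}^s\frac{1_{S_i}}{\nm{1_{S_i}}_{\TV}}
$$
belongs to $Z$. Hence $w:=w(Z)\ge c\sqrt s\,(\log N)^{3/4}$, and we may assume $\sqrt m\le w/4$.

Both $\nm{Gu}_2$ and the min--max in Lemma \ref{gordon} are $1$-Lipschitz functions of $G$. With probability at least $1-2\exp(-w^2/32)\ge1-2/N$, the former is at most $w/2$ and the latter is at least $w/2$. The compact convex set $GZ$ then contains the ball of radius $w/2$ about the origin, so $Gz=-Gu$ for some $z\in Z$. The image $x=u+z$ lies in the kernel of $G$ and has $\nm{x}_2\ge1$. Since $s\ge65$, it also has $\nm{x}_{\TV}\le4+\sqrt s/2<\sqrt s$. \eop

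We finish with the consequence for recovery. Let $\sigma_s(\nabla x)_1$ be the $\ell_1$ norm of $\nabla x$ after its $s$ largest entries in modulus are removed.

\begin{cor}
Let $N=4^J\ge N_0$, and let $s$ be an integer with $65\le s\le\frac1{128}\exp\sqrt{\log N}$.\\
(a) If (\ref{rows}) holds with a sufficiently large constant, there is a random $m\times N$ matrix $\Phi$ with isotropic rows for which the following holds with probability at least $1-2/N$. For all $1\le p\le\infty$, all images $x^{\natural}$ and all $y=\Phi x^{\natural}+e$ with $\nm{e}_{\ell_p}\le\varepsilon$, each solution $x^{\star}$ of (\ref{min}) with $\nm{\cdot}_{\sharp}=\nm{\cdot}_{\TV}$ satisfies
\begin{align}
\nm{x^{\star}-x^{\natural}}_2\le\frac{\sigma_s(\nabla x^{\natural})_1}{\sqrt s}+\frac{C\sqrt{\log(s\log N)}}{m^{1/p}}\,\varepsilon.\label{rec}
\end{align}
(b) If $\Phi$ is standard Gaussian and $m\le cs(\log N)^{3/2}$, then with probability at least $1-2/N$ no decoder achieves (\ref{rec}) for all images, even when $\varepsilon=0$.
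\end{cor}

\noindent
{\bf Proof.} (a) We follow the argument for Theorem 1 of \cite{zy}. Apply Theorem \ref{main}(a) with $128s$ in place of $s$, so that $\rho=(128s)^{-1/2}$. Put $v=x^{\star}-x^{\natural}$ and $\sigma=\sigma_s(\nabla x^{\natural})_1$, and let $S$ index the $s$ largest entries of $\nabla x^{\natural}$. From $\nm{x^{\star}}_{\TV}\le\nm{x^{\natural}}_{\TV}$ we get
$$
\nm{v}_{\TV}\le2\sigma+2\nm{(\nabla v)_S}_{\ell_1}\le2\sigma+2\sqrt{8s}\,\nm{v}_2 .
$$
Also $\nm{\Phi v}_{\ell_p}\le2\varepsilon$. So either $\nm{v}_2\le2\varepsilon/\alpha$, or the RWP gives $\nm{v}_2\le\rho\nm{v}_{\TV}\le2\rho\sigma+\nm{v}_2/2$. In the second case $\nm{v}_2\le4\rho\sigma\le\sigma/\sqrt s$.

(b) Such a decoder must return $0$ from $y=0$, as the zero image shows. It therefore violates (\ref{rec}) on the kernel element from Theorem \ref{main}(b). \eop

\section{Conclusion}
For images with $s\ge65$ and $\log s\le(\log N)^{\delta}$, where $\delta<1/6$ is fixed and $N$ is a large power of four, the Gaussian condition $m\ge c_0w(T)^2$ does not give the least order of measurements for the RWP. When $s$ is at most polylogarithmic in $N$, nested Gaussian measurements of a labelled Haar basis lower the exponent of $\log N$ from $3/2$ to $4/3+o(1)$, for all $\ell_p$ losses simultaneously. We have not shown that $4/3$ is optimal. For $s$ above an absolute constant, the inequality $\nm{x}_{\TV}\le4\nm{x}_{\ell_1}$ and \cite{gg} show that the exponent cannot fall below $1$. We also do not know whether the factor $\sqrt{\log(s\log N)}$ in the noise term is needed.

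\end{document}
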